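\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Geodesic distance of Gaussian mixtures]{Geodesic distance in the Wasserstein statistical manifold of Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pulling back the $L^2$-Wasserstein metric tensor to mixtures of $k\ge2$ Gaussians in $\bR^n$ gives a geodesic distance that exceeds the Wasserstein distance $W_2$. We determine how large it can be for two mixtures with second moments at most one and $W_2\le\ep$. On the line, the worst case is asymptotic to $(2\log(1/\ep))^{-1/2}$ for every $k$. In dimension $n\ge2$ it does not tend to zero: its limit is $2\sqrt{1-1/n}$ for $k=2$ and $2/\sqrt{k-1}$ for $k\ge3$. Additional components change the picture. With one more, the geodesic distance is bounded by a power of $W_2$. On the line, any two $k$-component mixtures are joined by a curve of $(4k-1)$-component mixtures of length at most $CW_2$, where $C$ is an absolute constant and the parameters are unrestricted. Examples show that such a bound needs a number of additional components proportional to $k$, and that no number of components brings $C$ close to one.
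\end{abstract}

\maketitle

\section{Introduction}
Two distances are in play when a parametric model is fitted by optimal transport. The loss is measured by $W_2$, the length of the shortest curve of probability measures that reaches the target. The algorithm, however, can only follow curves inside the model. Chen and Li \cite{CL} described this second geometry by pulling back the Wasserstein metric tensor to the parameter space, and called the result the Wasserstein statistical manifold. For densities $\rho(x,\theta)$ on the line with distribution functions $F(x,\theta)$, its tensor and geodesic distance are
\[
G_W(\theta)=\int\frac{(\nabla_\theta F)^T\nabla_\theta F}{\rho}\,dx,\qquad d_W=\inf\int_0^1\sqrt{\dot\theta^TG_W(\theta)\dot\theta}\,dt .
\]
They identified $G_W$ with the Hessian of $\frac12W_2^2$ at the ground truth, so the two distances agree infinitesimally. For Gaussians they agree globally. For mixtures of two Gaussians, Chen and Li computed both geodesics numerically and found that only the constrained one keeps the shape of the density \cite[Section 4.2]{CL}.

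In this paper, we ask what keeping the shape costs. Let $d_k$ be the geodesic distance among mixtures of at most $k$ Gaussians in $\bR^n$, with free weights, means and covariances. Let $\omega_{k,n}(\ep)$ be its supremum over pairs with second moments at most one and $W_2\le\ep$. The moment bound only fixes the unit of length, and it gives the trivial estimate $\omega_{k,n}\le2$. For every $k\ge2$ we prove that, as $\ep\to0$,
\[
\omega_{k,1}(\ep)=\frac{1+o(1)}{\sqrt{2\log(1/\ep)}},\qquad
\omega_{k,n}(\ep)\longrightarrow2\min\Big\{\sqrt{1-\frac1n},\ \frac1{\sqrt{k-1}}\Big\}.
\]
On the line, the obstacle is a gap between components, which have to widen before weight can pass between them. In higher dimensions there is a stronger obstacle, because points have zero capacity. A narrow component cannot exchange weight with a much wider round one. In the worst case, no curve does essentially better than flattening the mixture onto a line or merging two of its components.

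Both obstacles are due to the lack of a free component. We show that $d_{k+1}$ is bounded by a power of $W_2$ for the same pairs. On the line we prove much more: for all $k$-component mixtures $\rho_0,\rho_1$,
\[
W_2(\rho_0,\rho_1)\le d_{4k-1}(\rho_0,\rho_1)\le C\,W_2(\rho_0,\rho_1)
\]
with an absolute constant $C$. The curve consists of two segments along which only the weights change.

Several earlier works are close to ours. Li and Zhao showed that one-dimensional location-scale families are totally geodesic \cite{LZ1}. In \cite{LZ2} they computed the small-variance asymptotics of $G_W$ for mixtures on the line, and found that it grows like $e^{d^2/8\sigma^2}$ in the weight directions, where $d$ is the gap between the means. This is the mechanism behind our logarithm. Their results concern the tensor, whereas the distance also involves the freedom to change the variances along the way. Chen, Georgiou and Tannenbaum \cite{CGT} and Delon and Desolneux \cite{DD} transport the components as labelled objects. Their distance $MW_2$ bounds $d_{2k-1}$ from above, and it exceeds $W_2$ by at most an additive term involving the covariances \cite{DD}. It is not bounded by a multiple of $W_2$: moving weight $t$ between two fixed unit Gaussians costs order $\sqrt t$ in $MW_2$ and order $t$ in $W_2$. Finally, H\"older stability of the parameters of a mixture goes back to \cite{BS,MV}, and sharp rates in various settings are studied in \cite{HK,WY,NLRH,Cov}. We need a version that is uniform over unbounded parameters and vanishing weights. We prove it by the merging strategy of \cite{MV}, without optimizing the exponent.

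Section \ref{sec:review} recalls the geometry and fixes notation. Section \ref{sec:main} determines the asymptotics of $\omega_{k,n}$, first on the line and then in higher dimensions. Section \ref{sec:more} proves the bound with $4k-1$ components, and Section \ref{sec:examples} gives two examples that limit how far it can be improved. Section \ref{sec:discussion} discusses the natural gradient and the remaining questions.

\section{Review of the Wasserstein Statistical Manifold}\label{sec:review}
In this section, we collect the facts about lengths of curves that will be used below.

We parametrize a Gaussian by $z=(\mu,A)$, with $\mu\in\bR^n$ and $A$ symmetric positive semidefinite, and write $g_z=\cN(\mu,A^2)$. With $|z|^2=|\mu|^2+\operatorname{tr}A^2$,
\begin{equation}\label{eq:moments}
\int|x|^2dg_z=|z|^2,\qquad\int|x|^4dg_z\le3|z|^4.
\end{equation}
Let $\cM_k$ be the set of mixtures $\sum_jw_jg_{z_j}$ with at most $k$ components. The mixing measure of such a mixture is $\sum_jw_j\delta_{z_j}$. Let $\cB_k\subset\cM_k$ consist of the mixtures with second moment at most one. We use the same letter for a measure and its density, and $\phi,\Phi$ denote the standard normal density and distribution function.

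\begin{definition}
For $\rho_0,\rho_1\in\cM_K$, let $d_K(\rho_0,\rho_1)$ be the infimum of the $W_2$-lengths of curves in $\cM_K$ joining them. Set
\[
\omega_{k,n}(\ep)=\sup\{d_k(\rho_0,\rho_1)\colon\rho_0,\rho_1\in\cB_k,\ W_2(\rho_0,\rho_1)\le\ep\}.
\]
\end{definition}

Parametrize a curve of finite length $\Lambda$ on $[0,1]$ with constant speed. By \cite[Theorem 8.3.1]{AGS}, it has a velocity field $v_t$ with $\|v_t\|_{L^2(\rho_t)}=\Lambda$ and
\begin{equation}\label{eq:cont}
\frac{d}{dt}\int f\,d\rho_t=\int\nabla f\cdot v_t\,d\rho_t
\end{equation}
for almost every $t$, whenever $f$ is smooth and bounded with bounded gradient. Conversely, a weakly continuous solution of \eqref{eq:cont} has length at most $\int_0^1\|v_t\|_{L^2(\rho_t)}dt$. In particular,
\begin{equation}\label{eq:flux}
\Big|\int f\,d(\rho_1-\rho_0)\Big|\le\Lambda\sup_t\|\nabla f\|_{L^2(\rho_t)}.
\end{equation}

\begin{remark}\label{rem:conv}
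For a smooth curve of parameters, the smallest value of $\|v_t\|^2_{L^2(\rho_t)}$ is $\dot\theta^TG_W\dot\theta$. Our lower bounds hold for all curves, and our upper bounds use finitely many smooth curves of weights, means and covariances. So the results apply to the distance $d_W$ of \cite{CL}, once parameters giving the same density are identified.

Singular covariances are allowed only for convenience. Convolution with $\cN(0,s^2I)$ makes a whole curve nonsingular, does not increase its length, and moves each endpoint by at most $s\sqrt n$ in $d_K$. Letting $s\to0$ shows that the results are unchanged if all covariances are required to be positive definite.
\end{remark}

We use two kinds of curves. A \emph{slide} keeps the weights $w_j$ fixed and moves each $z_j$ linearly to a point $z_j'$. We call $(\sum_jw_j|z_j-z_j'|^2)^{1/2}$ its \emph{cost}. Realizing $g_z$ as the law of $\mu+AZ$ with $Z\sim\cN(0,I)$ shows that the length is at most the cost. Successive slides can be replaced by a single one, at no greater total cost. Sliding everything to $z=0$ gives $d_k\le2$ on $\cB_k$.

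The second kind is linear interpolation on the line. For a positive continuous density $\rho$ and a signed measure $\xi$ of total mass zero, put
\[
\|\xi\|_\rho=\Big(\int\frac{\xi((-\infty,x])^2}{\rho(x)}dx\Big)^{1/2}=\sup\Big\{\int f\,d\xi\colon f'\in C_c^\infty,\ \int f'^2\rho\le1\Big\}.
\]
For positive densities $\rho,\rho'$, the curve $t\rho+(1-t)\rho'$ has speed at most $t^{-1/2}\|\rho'-\rho\|_\rho$. Hence, as in \cite{Pe},
\begin{equation}\label{eq:linear}
\text{the segment between $\rho$ and $\rho'$ has length at most }2\|\rho'-\rho\|_\rho .
\end{equation}

We also need two lower bounds for $W_2$. First, if $f$ is $1$-Lipschitz, then $\rho\mapsto\|f\|_{L^2(\rho)}$ is $1$-Lipschitz for $W_2$. Second, let $\rho_0,\rho_1$ be measures on the line with distribution functions $F_0,F_1$. Every coupling sends mass at least $F_0(a)-F_1(b)$ from $(-\infty,a]$ to $(b,\infty)$. So for intervals $[a_i,b_i]$ with disjoint interiors,
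\begin{equation}\label{eq:cross}
W_2(\rho_0,\rho_1)^2\ge\sum_i(b_i-a_i)^2\max\{F_0(a_i)-F_1(b_i),\,F_1(a_i)-F_0(b_i),\,0\}.
\end{equation}

\section{Geodesic Distance of Gaussian Mixtures}\label{sec:main}
In this section, we first reduce the comparison of two nearby mixtures to a small change of weights. We then find the price of that change. Constants $c,C$ may depend on $n$ and $k$.

\subsection{Matching the components}
We start with an estimate of Tur\'an type, proved by the classical device of annihilating exponentials with differential operators. For a polynomial, $\|\cdot\|$ is the largest modulus of its coefficients.

\begin{proposition}\label{prop:coef}
For each $N$ there are $C,\kappa\ge1$ with the following property. Let $0<\delta\le1$, and let $Q_1,\dots,Q_N$ be complex polynomials of degree at most two that vanish at $0$, with $\|Q_1\|\le1$ and $\|Q_l-Q_1\|\ge\delta$ for $l\ge2$. If $f=be^{Q_1}+\sum_{l\ge2}P_le^{Q_l}$, where $b$ is a constant and $\deg P_l\le1$, then
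\[
|b|\le C\delta^{-\kappa}\sup_{[-1,1]}|f|.
\]
\end{proposition}
\begin{proof}
There is $r=r(N)$ such that all polynomials with $\deg P\le2^N$ and $\deg\lambda\le1$ satisfy
\begin{equation}\label{eq:loj}
\|P'+\lambda P\|\ge c\,(1+\|\lambda\|)\min\{1,\|\lambda\|\}^r\|P\|.
\end{equation}
For large $\|\lambda\|$ this follows from $\|\lambda P\|\ge c\|\lambda\|\|P\|$. On the compact set $\{\|P\|=1,\ \|\lambda\|\le C\}$, the continuous semialgebraic function $\|P'+\lambda P\|$ vanishes only where $\lambda=0$. By the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, it is at least a constant times a power of $\|\lambda\|$ there.

Let $\cD_l=(\frac d{dt}-Q_l')/(1+\|Q_l\|)$ and $\cD=\cD_N^{2^{N-1}}\cdots\cD_3^4\cD_2^2$. The coefficients of $\cD$ are polynomials whose degrees and norms are bounded in terms of $N$. We have
\[
\cD_l(Pe^Q)=\frac{P'+(Q-Q_l)'P}{1+\|Q_l\|}\,e^Q.
\]
When the turn of $\cD_l$ comes, the factor of $e^{Q_l}$ has degree at most $2^{l-1}-1$, so this term is annihilated. Thus $\cD f=bPe^{Q_1}$, where $\deg P\le2^N$, and $\|P\|\ge c\delta^\kappa$ by \eqref{eq:loj}. Multiply by $\bar Pe^{-Q_1}\psi$, for a fixed nonnegative bump function $\psi$ on $(-1,1)$, and integrate by parts. This gives $|b|\|P\|^2\le C\|P\|\sup|f|$.
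\end{proof}

\begin{proposition}\label{prop:match}
There are $\alpha,\ep_*>0$, depending on $n,k$, with the following property. Let $\rho_0,\rho_1\in\cB_k$ satisfy $W_2(\rho_0,\rho_1)\le\ep\le\ep_*$, and put $\eta=\ep^\alpha$. Then slides of cost at most $\eta$ take $\rho_0$ and $\rho_1$ to
\[
\sum_{j=1}^mp_jg_{z_j}\quad\text{and}\quad\sum_{j=1}^mq_jg_{z_j},\qquad\text{where }m\le k,\quad p_j>0,\quad|p_j-q_j|\le\eta p_j .
\]
\end{proposition}
\begin{proof}
Write $\langle z\rangle=(1+|z|^2)^{1/2}$.

\noindent(i) \emph{Separated components.} Consider two mixtures $\sum a_jg_{z_j}$ and $\sum b_jg_{z_j}$ on a common list of at most $2k$ points, with second moments at most $4$ and distance at most $\ep'$. Suppose $|z_j-z_l|\ge\delta\langle z_j\rangle$ for all $j\ne l$, where $\delta\le1/2$. We claim that, for some $\kappa=\kappa(k)\ge1$,
\begin{equation}\label{eq:sep}
|a_j-b_j|\langle z_j\rangle^2\le C\delta^{-\kappa}\ep'.
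\end{equation}
Take $j=1$ and $R=\langle z_1\rangle$. If $|z_1|\ge1$, add the point $0$ to the list if it is absent; its distance from $z_1$ is at least $\delta R$. Choose a unit vector $u$ such that, for all $l$,
\[
|u\cdot(\mu_l-\mu_1)|\ge c|\mu_l-\mu_1|,\qquad|u^T(A_l^2-A_1^2)u|\ge c\|A_l^2-A_1^2\|_{\rm op}.
\]
This is possible by compactness, since a product of boundedly many normalized linear and quadratic forms has its maximum modulus on the sphere bounded below. Moreover $\|A_l^2-A_1^2\|_{\rm op}\ge\|A_l-A_1\|_{\rm op}^2$, as one sees by testing on an extreme eigenvector of $A_l-A_1$. So the polynomials
\[
Q_l(t)=it\,u\cdot\mu_l/R-t^2u^TA_l^2u/(2R^2)
\]
satisfy $\|Q_1\|\le1$ and $\|Q_l-Q_1\|\ge c\delta^2$ for $l\ge2$. The function $f(t)=\sum_l(a_l-b_l)e^{Q_l(t)}$ is the difference of the two characteristic functions at $tu/R$. For an optimal coupling $(X,Y)$ and $|t|\le1$,
\[
|f(t)|\le\ep',\qquad|f(t)-tf'(0)|\le R^{-2}\,\mathbb E\big[|X-Y|(|X|+|Y|)\big]\le4\ep'R^{-2}.
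\]
Apply Proposition \ref{prop:coef} to $f$ if $|z_1|<1$. Otherwise apply it to $f-tf'(0)$, attaching the linear term to the point $0$. This proves \eqref{eq:sep}.

\noindent(ii) \emph{Merging.} Write $\rho_0,\rho_1$ on a common list, and start with $\ep'=\ep$. Put $\delta=(\ep')^{1/(2\kappa)}$. If $|z_j-z_l|<\delta\langle z_j\rangle$ for some $j\ne l$, slide $z_j$ to $z_l$ in both mixtures. Each slide costs at most $3\delta$. Replace $\ep'$ by $\ep'+6\delta$, recompute $\delta$, and repeat. The list gets shorter each time, so there are fewer than $2k$ steps. Hence $\ep'$ stays below a positive power of $\ep$, and the second moments stay below $4$. When the process stops, \eqref{eq:sep} gives
\[
|a_j-b_j|\langle z_j\rangle^2\le\gamma^2,\qquad\gamma=C(\ep')^{1/4}.
\]

\noindent(iii) \emph{Light components.} Call $z_j$ light if $a_j\langle z_j\rangle^2\le\gamma$. In that case $b_j\langle z_j\rangle^2\le2\gamma$. At most $k$ points are not light, and they satisfy $|a_j-b_j|\le\gamma a_j$. The point with the largest $a_j$ has $a_j\ge1/k$ and $|z_j|\le2\sqrt k$. Slide all light points to it. This costs at most $C\sqrt\gamma$ and changes its two weights by at most $C\gamma$. The proposition follows for a small enough $\alpha$.
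\end{proof}

With a free component, the remaining change of weights is cheap.

\begin{theorem}\label{thm:holder}
There are $C,\beta>0$, depending on $n,k$, such that all $\rho_0,\rho_1\in\cB_k$, with mixing measures $\nu_0,\nu_1$, satisfy
\[
d_{k+1}(\rho_0,\rho_1)+W_2(\nu_0,\nu_1)\le C\,W_2(\rho_0,\rho_1)^\beta.
\]
\end{theorem}
\begin{proof}
Suppose $\sum_{j\le m}p_j|z_j|^2\le4$ and $|p_j-q_j|\le\eta p_j$. One can pass from $p$ to $q$ by at most $m$ transfers, each moving weight at most $\eta\min\{p_j,p_l\}$ from some $j$ to some $l$. To perform a transfer, split this weight off as a new component and slide it from $z_j$ to $z_l$. The cost is at most $4\sqrt\eta$. Therefore
\begin{equation}\label{eq:transfer}
d_{m+1}\Big(\sum_{j\le m}p_jg_{z_j},\sum_{j\le m}q_jg_{z_j}\Big)\le4m\sqrt\eta.
\end{equation}
A slide also moves the mixing measure by at most its cost. So Proposition \ref{prop:match} gives the theorem with $\beta=\alpha/2$ when $W_2(\rho_0,\rho_1)\le\ep_*$. Otherwise it suffices that both terms on the left are at most $2$.
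\end{proof}

For the lower bounds on the line, we record that the components of a mixture near an atomic measure are narrow.

\begin{proposition}\label{prop:pin}
Let $\rho^*=\sum_{j=1}^kw_j\delta_{a_j}$ have positive weights and distinct atoms $\cA=\{a_j\}\subset\bR$, and fix $K\ge k$. As $\rho\in\cM_K$ tends to $\rho^*$ in $W_2$, it has, for each $j$, a component $z_j$ with
\[
|z_j-(a_j,0)|\le(1+o(1))\sqrt{\frac{K-k+1}{w_j}}\;\|\dist(\cdot,\cA)\|_{L^2(\rho)}.
\]
\end{proposition}
\begin{proof}
By Theorem \ref{thm:holder}, the mixing measure of $\rho$ gives mass $w_j+o(1)$ to a shrinking neighborhood of each $(a_j,0)$. Each neighborhood contains at most $K-k+1$ components. Let $z_j$ be the heaviest of them. Applying \eqref{eq:moments} around $a_j$ gives $\int\dist(x,\cA)^2dg_{z_j}=(1+o(1))|z_j-(a_j,0)|^2$, and the claim follows.
\end{proof}

\subsection{1D densities}
Without a free component, weight has to flow through the tails of the existing ones.

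\begin{theorem}\label{thm:line}
For every $k\ge2$,
\[
\lim_{\ep\to0}\ \omega_{k,1}(\ep)\sqrt{2\log(1/\ep)}=1.
\]
\end{theorem}
\begin{proof}
Put $L=\log(1/\ep)$ and let $\ep$ be small.

\noindent(i) \emph{Upper bound.} Apply Proposition \ref{prop:match}. If $m<k$, then \eqref{eq:transfer} gives $d_k(\rho_0,\rho_1)\le C\sqrt\eta$. So let $m=k$, in which case the slides merge no components. With $z_j=(\mu_j,\sigma_j)$ and $R_j=p_j^{-1/2}$, we have
\[
\rho_0=\sum p_jg_{z_j^0},\qquad\rho_1=\sum q_jg_{z_j^1},\qquad|z_j^i-z_j|\le2\eta R_j,\qquad|z_j|\le2R_j.
\]
We widen the components. Set
\[
\tau=(8L-16\log L)^{-1/2},\qquad s_j=\sigma_j+\tau|\mu_j|+R_j/L\le3R_j,
\]
and let $\tilde\rho_0,\tilde\rho_1$ be the mixtures of the $\cN(\mu_j,s_j^2)$ with weights $p,q$. Sliding $\rho_i$ to $\tilde\rho_i$ costs at most $\tau+C/L$. The segment between $\tilde\rho_0$ and $\tilde\rho_1$ lies in $\cM_k$, and $2\tau\sim(2L)^{-1/2}$. By \eqref{eq:linear}, it suffices to prove
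\begin{equation}\label{eq:goal}
\|\tilde\rho_1-\tilde\rho_0\|_{\tilde\rho_0}^2\le C(\sqrt\eta+L^{-4}).
\end{equation}

Write $t_j=|x-\mu_j|/s_j$. The distribution function of $\tilde\rho_1-\tilde\rho_0$ at $x$ is
\[
H(x)+\sum_j\pm(q_j-p_j)\Phi(-t_j),\qquad H(x)=\sum_{\mu_j\le x}(q_j-p_j).
\]
Since $\Phi(-t_j)\le2\phi(t_j)$ and $\tilde\rho_0(x)\ge p_j\phi(t_j)/s_j$, the $j$th term of the sum has squared norm at most $4\eta^2p_js_j^2\le36\eta^2$ in $L^2(dx/\tilde\rho_0)$. It remains to bound $\int H^2/\tilde\rho_0$. By symmetry we consider only $x>0$.

Fix $x>0$ with $H(x)\ne0$. Among the indices with $\mu_j>x$, let $l$ have the largest $p_j$. Then $t_l\le1/\tau$, and $H(x)=-\sum_{\mu_j>x}(q_j-p_j)$. Therefore
\begin{equation}\label{eq:three}
x<2R_l,\qquad|H(x)|\le k\eta R_l^{-2},\qquad\tilde\rho_0(x)\ge cR_l^{-3}e^{-1/(2\tau^2)}=cR_l^{-3}\ep^4L^8.
\end{equation}

We need a better bound on $H$ where the density is small. Let $h=R_l/(2L)$. Define the wrong side of the index $j$ as $(x,\infty)$ if $\mu_j\le x$, and as $(-\infty,x+h]$ if $\mu_j>x$. We claim that $g_{z_j^i}$ gives it mass at most $C\phi(t_j)$. This is trivial for $t_j\le1$. For $t_j>1$, the mean $\mu_j^i$ lies on the same side of $x$ as $\mu_j$, and
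\[
|x-\mu_j^i|\ge t_js_j-2\eta R_j\ge t_j\sigma_j^i+(L^{-1}-4\eta)R_j>t_j\sigma_j^i+R_j/(2L).
\]
Since $R_j\ge R_l$ whenever $\mu_j>x$, the claim follows. Next,
\[
p_j\phi(t_j)\le\min\{R_j^{-2},\,3R_j\tilde\rho_0(x)\}\le C\tilde\rho_0(x)^{2/3}.
\]
So on $[x,x+h]$, the distribution functions of $\rho_0$ and $\rho_1$ equal $\sum_{\mu_j\le x}p_j$ and $\sum_{\mu_j\le x}q_j$, up to errors $C\tilde\rho_0(x)^{2/3}$. Now \eqref{eq:cross} yields
\[
|H(x)|\le C\tilde\rho_0(x)^{2/3}+4\ep^2L^2R_l^{-2}.
\]
If the first term is the larger one, then \eqref{eq:three} gives $H^2=|H|^{1/2}|H|^{3/2}\le C\sqrt\eta\,R_l^{-1}\tilde\rho_0$. Otherwise it gives $H^2\le CL^{-4}R_l^{-1}\tilde\rho_0$. The points $x$ with a given index $l$ lie in $(0,2R_l)$. Integrating and summing over $l$ proves \eqref{eq:goal}.

\noindent(ii) \emph{Lower bound.} Fix $0<b<1/4$. Take $w>0$ so small that $w'=(1-w)/(k-1)$ satisfies $w\le b^2w'$. Choose $-w\le a_1<\dots<a_{k-1}=0$ and $a_k=1$, and let
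\[
\rho_0=w'\sum_{j<k}\delta_{a_j}+w\delta_1,\qquad\rho_1=\rho_0+w\ep^2(\delta_0-\delta_1).
\]
The second moments are at most $w+w^2$, and $W_2(\rho_0,\rho_1)\le\sqrt w\,\ep$. By scaling,
\[
\omega_{k,1}(\ep)\ge d_k(\rho_0,\rho_1)/\sqrt{w+w^2}.
\]

We show that a curve in $\cM_k$ from $\rho_0$ to $\rho_1$ has length $\Lambda\ge(1-3b)\sqrt{w/(2L)}$ for small $\ep$. We may assume $\Lambda\le L^{-1/2}$. The function $\|\dist(\cdot,\cA)\|_{L^2(\rho_t)}$ vanishes at both ends, so it never exceeds $\Lambda/2$. By Proposition \ref{prop:pin}, the $k$ components of $\rho_t$ have means $a_j+o(1)$, uniformly in $t$. Their standard deviations are at most $(1+o(1))\Lambda/(2\sqrt{w'})$ for $j<k$, and $(1+o(1))\Lambda/(2\sqrt w)$ for $j=k$. Each mean is thus at least $2(1-3b)\sqrt w/\Lambda$ standard deviations away from $[b,2b]$, and
\[
\rho_t([b,2b])\le\exp\big(-2(1-3b)^2w/\Lambda^2\big).
\]
Apply \eqref{eq:flux} to a function that rises from $0$ to $1$ inside $[b,2b]$. We get
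\[
w\ep^2\le C_b\Lambda\exp\big(-(1-3b)^2w/\Lambda^2\big).
\]
For small $\ep$ we have $C_b\Lambda\le w$, and the bound on $\Lambda$ follows. Finally, let $w\to0$ and $b\to0$.
\end{proof}

\subsection{Higher dimensions}
The same widening does not help in $\bR^n$ when the components have very different sizes.

\begin{theorem}\label{thm:high}
For $n\ge2$ and $k\ge2$,
\[
\lim_{\ep\to0}\omega_{k,n}(\ep)=2\min\Big\{\sqrt{1-\frac1n},\ \frac1{\sqrt{k-1}}\Big\}.
\]
\end{theorem}
\begin{proof}
(i) \emph{Flattening.} Let $\rho_0,\rho_1\in\cB_k$ with $W_2(\rho_0,\rho_1)\le\ep$. Let $P$ be the orthogonal projection onto a top eigenvector of $\int xx^Td(\rho_0+\rho_1)$. The curve $(P+(1-t)(I-P))_\#\rho_i$ lies in $\cM_k$ and has length at most $\|x-Px\|_{L^2(\rho_i)}$. The squares of these two numbers add up to at most $2(1-1/n)$. The projected measures are mixtures on a line, with second moments at most one and distance at most $\ep$. Hence
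\[
\omega_{k,n}(\ep)\le2\sqrt{1-1/n}+\omega_{k,1}(\ep),
\]
and the last term tends to zero by Theorem \ref{thm:line}.

\noindent(ii) \emph{Merging.} Apply Proposition \ref{prop:match}. By \eqref{eq:transfer} we may assume $m=k$. We have
\[
\sum_{j<l}p_jp_l|z_j-z_l|^2\le\sum_jp_j|z_j|^2\le(1+\eta)^2,\qquad\sum_{j<l}(p_j+p_l)=k-1.
\]
So some pair satisfies $\frac{p_jp_l}{p_j+p_l}|z_j-z_l|^2\le\frac{(1+\eta)^2}{k-1}$. The left side is the squared cost of sliding $z_j,z_l$ to their $p$-weighted average. With weights $q$, the squared cost of the same slide is at most $1+\eta$ times as large. Only $k-1$ components remain, so \eqref{eq:transfer} applies. Thus $\omega_{k,n}(\ep)\le2/\sqrt{k-1}+C\sqrt\eta$.

\noindent(iii) \emph{The extremal pair.} Put $E=1/(k-1)$ and $a=\min\{\sqrt{1-1/n},\sqrt E\}$. Fix a small $\ep>0$. For large $\lambda$, let
\[
\rho_0=\Big(1-\sum_{j=1}^{k-1}\lambda^{-2j}\Big)\delta_0+\sum_{j=1}^{k-1}\lambda^{-2j}\,\cN\Big(0,\frac{E\lambda^{2j}}nI\Big),\qquad\rho_1=(1-\ep^2)\rho_0+\ep^2\delta_0.
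\]
Both lie in $\cB_k$, and $W_2(\rho_0,\rho_1)\le\ep$. We claim that $d_k(\rho_0,\rho_1)\ge2a-6\sqrt k\,\ep$ for large $\lambda$, which will finish the proof. Suppose instead that, for arbitrarily large $\lambda$, there is a curve $\rho_t$ in $\cM_k$ joining them with length $\Lambda<2a-6\sqrt k\,\ep$. Then $\Lambda\le2$, and the second moments along the curve are at most $4$.

Consider the annuli $U_j=\{\lambda^j/B<|x|<B\lambda^j\}$, which are disjoint for $\lambda>B^2$. Define
\[
u_j(\rho)=\|\dist(\cdot,U_j^c)\|_{L^2(\rho)},\qquad h_j(\rho)=\min_\ell\|\dist(\cdot,\ell\cup U_j^c)\|_{L^2(\rho)},
\]
where $\ell$ ranges over the lines through the origin. Looking only at the $j$th Gaussian, we can fix $B$, independently of $\lambda$, such that for $i=0,1$,
\[
u_j(\rho_i)\ge\sqrt E-2\ep,\qquad h_j(\rho_i)\ge\sqrt{E(1-1/n)}-2\ep.
\]
Each $u_j$ is $1$-Lipschitz and $\Lambda<2(\sqrt E-3\ep)$. Therefore $u_j(\rho_t)\ge\ep$ for all $j$ and $t$.

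The map $(h_1,\dots,h_{k-1})$ into Euclidean space is also $1$-Lipschitz. Indeed, for any lines $\ell_j$, the functions $f_j=\dist(\cdot,\ell_j\cup U_j^c)$ are $1$-Lipschitz with disjoint supports, so $\sum_j|f_j(x)-f_j(y)|^2\le|x-y|^2$. If every $h_j$ fell below $\ep$ at some time, Minkowski's inequality would give
\[
\Lambda\ge\Big(\sum_j\Big(\int_0^1\Big|\frac d{dt}h_j(\rho_t)\Big|dt\Big)^2\Big)^{1/2}\ge2\sqrt{k-1}\,\big(\sqrt{E(1-1/n)}-3\ep\big),
\]
contrary to our assumption. So there is an index $j_*$ with $h_{j_*}(\rho_t)\ge\ep$ for all $t$.

\noindent(iv) \emph{One component at each scale.} From now on, constants may also depend on $\ep$ and $B$, but not on $\lambda$ or $t$. A component $wg_z$ of $\rho_t$ has $w|z|^2\le4$. By \eqref{eq:moments}, for $s>0$,
\begin{equation}\label{eq:scale}
\lambda^{2j}w\,g_z(|x|\ge s\lambda^j)\le4\min\{r^{-2},\,3r^2s^{-4}\},\qquad r=|z|/\lambda^j.
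\end{equation}
The bound $u_j(\rho_t)\ge\ep$ gives $\lambda^{2j}\rho_t(U_j)\ge\ep^2/B^2$. So for each $j=1,\dots,k-1$, some component has $c\lambda^j\le|z|\le C\lambda^j$. The heaviest component has $|z|\le2\sqrt k$. For large $\lambda$ these are $k$ different components, so there are no others.

Let $\bar\rho_t$ be $\lambda^{2j_*}$ times the image of $\rho_t$ under $x\mapsto\lambda^{-j_*}x$. By \eqref{eq:scale}, $\bar\rho_t=m_t\gamma_t+\xi_t$, where $\gamma_t$ is a Gaussian probability measure, $m_t\le C$, and
\[
\xi_t(|x|\ge s)\le Cs^{-4}\lambda^{-2}\qquad(0<s\le1).
\]
For large $\lambda$, the bound $h_{j_*}(\rho_t)\ge\ep$ then gives $\int\dist(x,\ell)^2d\gamma_t\ge c$ for every line $\ell$ through the origin. In an eigenbasis of the covariance of $\gamma_t$, the coordinates are independent, and at least two of them must have second moment at least $c/n$. A real Gaussian variable $Y$, of any mean, satisfies $\mathbb P(|Y|\le s)\le Cs/\|Y\|_2$. Consequently,
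\begin{equation}\label{eq:ball}
\gamma_t(|x|\le s)\le Cs^2\qquad\text{for all }s>0.
\end{equation}

\noindent(v) \emph{Zero capacity.} We use the usual logarithmic cutoff. Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set $\chi(x)=\frac1N\sum_{i=1}^N\chi_0(2^i|x|)$. The gradients of the summands live on disjoint annuli, so \eqref{eq:ball} gives
\[
\int|\nabla\chi|^2d\bar\rho_t\le C/N+C_N\lambda^{-2}.
\]
On the other hand, $\chi(0)=0$ and $\chi=1$ outside the unit ball. Hence $\int\chi\,d(\bar\rho_0-\bar\rho_1)\ge c\ep^2$, with $c$ independent of $N$. Applying \eqref{eq:flux} to $f(x)=\lambda^{2j_*}\chi(\lambda^{-j_*}x)$, we obtain
\[
c\ep^2\le2\,(C/N+C_N\lambda^{-2})^{1/2}.
\]
Letting $\lambda\to\infty$ and then $N\to\infty$ gives a contradiction.
\end{proof}

\section{Transport with Additional Components}\label{sec:more}
In this section, $n=1$ and the constants $c,C$ are absolute. Linear interpolation is expensive only near the valleys of the density. We place one new Gaussian across each valley, with just enough weight to carry the flow.

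\begin{theorem}\label{thm:bridge}
There is an absolute constant $C$ such that, for every $k$ and all $\rho_0,\rho_1\in\cM_k$ on the line,
\[
d_{4k-1}(\rho_0,\rho_1)\le C\,W_2(\rho_0,\rho_1).
\]
\end{theorem}
\begin{proof}
By Remark \ref{rem:conv} we may assume that all variances are positive. Write
\[
W=W_2(\rho_0,\rho_1),\qquad D=F_0-F_1,\qquad\rho=\frac{\rho_0+\rho_1}2=\sum_{i=1}^{2k}w_ig_i,\qquad g_i=\cN(\mu_i,\sigma_i^2).
\]
We will construct $\rho_*\in\cM_{4k-1}$, whose components include those of $\rho$, such that
\begin{equation}\label{eq:two}
\int\frac{D^2}{\rho_*}\,dx\le CW^2,\qquad\|\rho_*-\rho\|_{\rho_*}\le CW.
\end{equation}
Then $\|\rho_0-\rho_*\|_{\rho_*}$ and $\|\rho_1-\rho_*\|_{\rho_*}$ are at most $CW$. The two segments through $\rho_*$ lie in $\cM_{4k-1}$, and \eqref{eq:linear} proves the theorem.

\noindent(i) \emph{A Whitney decomposition.} Call a cell the preimage of a dyadic interval $[a2^{-r},(a+1)2^{-r})$ under the distribution function of $\rho$. Let $\mathcal I$ be the family of maximal cells $I$ with $\inf_I|D|\ge4\rho(I)$. They partition $\{D\ne0\}$, and they are bounded because $D$ vanishes at infinity. The parent of $I\in\mathcal I$ has mass $2\rho(I)$ and violates the condition. Since $|D'|\le2\rho$, it follows that
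\begin{equation}\label{eq:whitney}
4\rho(I)\le|D|\le12\rho(I)\qquad\text{on the closure of }I.
\end{equation}
In particular, $\mathcal I$ is locally finite in $\{D\neq0\}$. Each $I$ has a left neighbor $I^-$ and a right neighbor $I^+$ in $\mathcal I$, whose masses are within a factor $3$ of $\rho(I)$. If $D>0$ on $I=[a,b)$, then $F_0(a)-F_1(b)\ge D(a)-2\rho(I)\ge2\rho(I)$. The case $D<0$ is symmetric. By \eqref{eq:cross},
\begin{equation}\label{eq:energy}
2\sum_{I\in\mathcal I}\rho(I)|I|^2\le W^2.
\end{equation}

\noindent(ii) \emph{Valleys.} The means $\mu_i$ divide the line into two half-lines and at most $2k-1$ compact intervals. In each compact interval, choose a minimum point $v$ of $\rho$ and call it a valley. For the half-lines put $v=\pm\infty$ and $\rho(v)=0$. Every $g_i$ is monotone on each piece. So if $x$ lies in the piece of $v$, and $y$ lies between $x$ and $v$, then
\begin{equation}\label{eq:mono}
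\rho(y)\le\rho(x)+\rho(v)\le2\rho(x).
\end{equation}
Let $\mathcal J$ be the family of intervals $J=I^-\cup I\cup I^+$, where $I\in\mathcal I$ contains a valley. It has at most $2k-1$ members, and each point belongs to at most three of them. By \eqref{eq:whitney} and \eqref{eq:energy},
\begin{equation}\label{eq:J}
|D|\le12\rho(J)\ \text{ on }J,\qquad\sum_{J\in\mathcal J}\rho(J)|J|^2\le CW^2.
\end{equation}

Suppose that $I\in\mathcal I$ is contained in no $J$, and let $x\in I$. None of $I^-,I,I^+$ contains a valley. So one neighbor $I'$ of $I$ lies between $x$ and the point $v$ of its piece, and \eqref{eq:mono} gives $\rho(x)\ge\rho(I')/(2|I'|)$. Hence
\[
\int_I\frac{D^2}\rho\,dx\le C\rho(I)\,|I|\,(|I^-|+|I^+|).
\]
Summing and using \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:outside}
\int_{\bR\setminus\bigcup J}\frac{D^2}\rho\,dx\le CW^2.
\end{equation}

\noindent(iii) \emph{The new components.} For $J\in\mathcal J$, let $b_J$ be the Gaussian centered at the midpoint of $J$ with standard deviation $|J|$. Then $b_J\ge1/(3|J|)$ on $J$. Define the local scale of $g_i$ by
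\[
h_i(x)=\sigma_i\big(1+(x-\mu_i)^2/\sigma_i^2\big)^{-1/2}.
\]
Let $\mathcal S$ be the set of pairs $(i,J)$ with $h_i\le|J|$ throughout $J$. If $(i,J)\notin\mathcal S$, then $\log g_i$ oscillates by at most $2$ on $J$, so $g_i\ge e^{-2}g_i(J)/|J|$ there. We take the weight of $b_J$ from the other components, those that are steep on $J$:
\[
\rho_*=\rho+\frac16\sum_{(i,J)\in\mathcal S}w_i\,g_i(J)\,(b_J-g_i).
\]
Put $M_J=\sum_{i\colon(i,J)\in\mathcal S}w_ig_i(J)\le\rho(J)$. Since $\sum_Jg_i(J)\le3$, every $g_i$ keeps at least half of its weight. Thus $\rho_*\in\cM_{4k-1}$, and
\begin{equation}\label{eq:dom}
\rho_*\ge\frac12\rho+\frac16\sum_JM_Jb_J.
\end{equation}
On $J$ we have $\rho\ge e^{-2}(\rho(J)-M_J)/|J|$, and therefore $\rho_*\ge c\rho(J)/|J|$. Together with \eqref{eq:J} and \eqref{eq:outside}, this proves the first bound in \eqref{eq:two}.

\noindent(iv) \emph{The cost of creating them.} Let $f'\in C_c^\infty$ with $\int f'^2\rho_*\le1$. For a density $g$, write $g[f]=\int fg$. We use two inequalities:
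\begin{align}
|f(x)-b_J[f]|^2&\le C|J|^2\int f'^2b_J\qquad(x\in J),\label{eq:point}\\
\int(f-g_i[f])^2h_i^{-2}g_i&\le7\int f'^2g_i.\label{eq:hardy}
\end{align}
By scaling, it suffices to check them for $\phi$. The first follows by Cauchy--Schwarz from $f(x)-\phi[f]=\int f'(y)(\Phi(y)-1_{y>x})dy$, for $|x|\le1/2$. For the second, let $\phi[f]=0$. Integration by parts gives $\int x^2f^2\phi=\int f^2\phi+2\int xff'\phi$, so $\int x^2f^2\phi\le2\int f^2\phi+4\int f'^2\phi$. The Gaussian Poincar\'e inequality $\int f^2\phi\le\int f'^2\phi$ then gives \eqref{eq:hardy}.

Now write
\[
6\int f\,(\rho_*-\rho)=\sum_{(i,J)\in\mathcal S}w_i\int_J(b_J[f]-f)\,g_i+\sum_{(i,J)\in\mathcal S}w_i\int_J(f-g_i[f])\,g_i.
\]
By \eqref{eq:point} and Cauchy--Schwarz, the first sum is at most
\[
C\Big(\sum_JM_J|J|^2\Big)^{1/2}\Big(\sum_JM_J\int f'^2b_J\Big)^{1/2}.
\]
In the second sum, $h_i\le|J|$ on $J$, and each point lies in at most three intervals $J$. By \eqref{eq:hardy}, this sum is at most
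\[
\Big(\sum_JM_J|J|^2\Big)^{1/2}\Big(21\sum_iw_i\int f'^2g_i\Big)^{1/2}.
\]
Both expressions are at most $CW$ by \eqref{eq:J} and \eqref{eq:dom}. This proves the second bound in \eqref{eq:two}.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, we test Theorem \ref{thm:bridge} on two families of mixtures on the line. For $K\ge k\ge2$, let $\Delta(k,K)$ be the supremum of $d_K/W_2$ over pairs of distinct points of $\cM_k$. Then $\Delta(k,k)=\infty$ by Theorem \ref{thm:line}, and $\Delta(k,4k-1)\le C$ by Theorem \ref{thm:bridge}.

\subsection{Many distant gaps}
A few free components must visit distant gaps one after another, while optimal transport crosses all the gaps at once. So an absolute constant requires a number of additional components proportional to $k$.

\begin{proposition}
There is an absolute $c>0$ such that $\Delta(k,k+r)\ge c\sqrt{k/r}$ for all $k\ge2$ and $r\ge1$.
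\end{proposition}
\begin{proof}
Let $N=\lfloor k/2\rfloor$, let $S$ be large in terms of $k,r$, and let $\ep$ be small in terms of $k,r,S$. Let $\cA$ consist of the points $jS$ and $jS+1$ for $1\le j\le N$, together with $0$ if $k$ is odd. Let $\rho_0$ be uniform on $\cA$. Obtain $\rho_1$ by moving mass $\ep^2$ from $jS$ to $jS+1$ for every $j$, so that $W_2(\rho_0,\rho_1)\le\sqrt N\ep$. It suffices to show that a curve in $\cM_{k+r}$ joining them has length $\Lambda\ge cN\ep/\sqrt r$. We may assume $\Lambda\le k\ep$, and then
\begin{equation}\label{eq:near}
\int\dist(x,\cA)^2d\rho_t\le k^2\ep^2.
\end{equation}

Fix a smooth $1$-Lipschitz function $\psi\ge0$, supported in $[1/5,4/5]$ and positive on $[2/5,3/5]$. Put $J_j=jS+[1/5,4/5]$ and
\[
y_j(t)=\|\psi(\cdot-jS)\|_{L^2(\rho_t)},\qquad V_j(t)=\|v_t1_{J_j}\|_{L^2(\rho_t)}.
\]
Apply \eqref{eq:cont} to $\psi(\cdot-jS)^2$, and to a function that rises from $0$ to $1$ inside $jS+[2/5,3/5]$. With an absolute constant $C$, we get
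\[
y_j(0)=0,\qquad|\dot y_j|\le V_j,\qquad\ep^2\le C\int_0^1y_jV_j\,dt.
\]
Call $j$ active at time $t$ if $y_j(t)>c_0\ep/k$, and let $\Lambda_j$ be the integral of $V_j$ over these times. Then $y_j\le c_0\ep+\Lambda_j$, and hence
\[
\ep^2\le Cc_0\ep^2+C(c_0\ep+\Lambda_j)\Lambda_j.
\]
For a small absolute $c_0$, this gives $\Lambda_j\ge c\ep$.

We claim that at most $r$ indices are active at any time. By Proposition \ref{prop:pin} and \eqref{eq:moments}, there are $k$ components that together give mass $O(\ep^4)$ to the intervals $J_j$. So if $j$ is active, one of the at most $r$ other components, counted with its weight, gives $J_j$ mass at least $\theta\ep^2$, where $\theta=c_0^2/(k^2r)$. Suppose one component does so for two indices $j<j'$. By unimodality, its weighted density is at least $\theta\ep^2$ on $[jS+1,(j+1)S]$. It then contributes at least $\theta\ep^2(S-1)^3/12$ to \eqref{eq:near}, which is impossible for large $S$. This proves the claim. Since $\sum_jV_j^2\le\Lambda^2$, we conclude that $cN\ep\le\sum_j\Lambda_j\le\sqrt r\,\Lambda$.
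\end{proof}

\subsection{One deep valley}
Gaussian mixtures are dense in the Wasserstein space, so one might expect $\Delta(k,K)\to1$ as $K\to\infty$. This fails already for two components of unit variance. The Wasserstein geodesic lowers the density on the slopes of a valley, and a nearby mixture with boundedly many components cannot do so.

\begin{proposition}
There is an absolute $c>0$ such that $\Delta(k,K)\ge1+c$ for all $K\ge k\ge2$.
\end{proposition}
\begin{proof}
Fix $K$ and let $S\to\infty$. Put $\eta=\phi(S)/S$ and
\[
\rho_0=(\tfrac12+\eta)\cN(-S,1)+(\tfrac12-\eta)\cN(S,1),
\]
and let $\rho_1$ be the mirror image of $\rho_0$. For a measure $\rho$ with distribution function $F$, define the rescaled quantile function $y_\rho(u)=S\,F^{-1}(\frac12+\eta u)$ for $|u|<1/(2\eta)$. Then
\[
\|y_\rho-y_{\rho'}\|_{L^2}=S\eta^{-1/2}W_2(\rho,\rho').
\]
We have $|F_0-F_1|\le2\eta\,\Phi(S-|x|)$ and $\rho_0\ge\frac13\phi(S-|x|)$. By \eqref{eq:linear},
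\[
W_2(\rho_0,\rho_1)^2\le C\eta^2\int_{-\infty}^S\frac{\Phi(s)^2}{\phi(s)}ds\le C_0\frac\eta{S^2},
\]
with $C_0$ absolute. The average of $\rho_0$ and $\rho_1$ has density $\phi(S)e^{-x^2/2}\cosh(Sx)$. So $F_0(y/S)$ and $F_1(y/S)$ equal $\frac12+\eta(\sinh y\pm1+o(1))$, locally uniformly in $y$. Hence $(y_{\rho_0}+y_{\rho_1})/2$ converges locally uniformly to
\[
Y(u)=\tfrac12\big(\arsinh(u-1)+\arsinh(u+1)\big).
\]
Here $\sinh Y(1)=((\sqrt5-1)/2)^{1/2}<4/5$, while $\sinh Y(u)-u\to0$ as $u\to\infty$. Fix an absolute $U>1$ with $\sinh Y(U)-\sinh Y(1)>U-4/5$.

Suppose that $\Delta(k,K)<1+c$, where $c\le1$. Take a curve in $\cM_K$ from $\rho_0$ to $\rho_1$ of length at most $(1+c)W_2(\rho_0,\rho_1)$, and let $\rho$ be its midpoint. The parallelogram law gives
\[
\|y_\rho-(y_{\rho_0}+y_{\rho_1})/2\|_{L^2}^2\le cC_0.
\]
A monotone function that is close to the continuous function $Y$ in $L^2(0,U+1)$ is also close to it at the points $1$ and $U$. So if $c$ is a small enough absolute constant and $S$ is large, then $y_\rho(1)$ and $y_\rho(U)$ are bounded, and
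\begin{equation}\label{eq:dip}
\sinh y_\rho(U)-\sinh y_\rho(1)>U-9/10.
\end{equation}

On the other hand, $W_2(\rho,\rho_0)$ is exponentially small in $S^2$. Apply Theorem \ref{thm:holder} with $K$ components, after dividing all lengths by $2S$. The mixing measures of $\rho$ and $\rho_0$ are then at distance $o(S^{-3})$. So components of $\rho$ of total weight $\frac12-o(1)$ lie within $S^{-3}$ of each point $(\pm S,1)$. On $[-1,1]$ their densities are $(1+o(1))\phi(x\mp S)$. Therefore
\[
\rho\ge(1-o(1))\,\phi(S)e^{-x^2/2}\cosh(Sx)\,dx\qquad\text{on }[-1,1].
\]
The open interval from $y_\rho(1)/S$ to $y_\rho(U)/S$ has $\rho$-mass at most $\eta(U-1)$. Integrating over it gives $\sinh y_\rho(U)-\sinh y_\rho(1)\le U-1+o(1)$, which contradicts \eqref{eq:dip}.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have compared the geodesic distance of Gaussian mixtures with the Wasserstein distance. With the number of components fixed, the best uniform comparison is logarithmic on the line, and there is no uniform modulus of continuity in higher dimensions. One additional component gives a H\"older bound. On the line, four times as many components recover $W_2$ up to an absolute factor.

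These results limit the Newton-like behavior of the Wasserstein natural gradient found in \cite{CL}. The function $W_2(\cdot,\rho^*)$ is $1$-Lipschitz for $d_k$. So the natural gradient flow of $\frac12W_2(\cdot,\rho^*)^2$ has speed at most $W_2(\rho_t,\rho^*)$. An estimate $W_2(\rho_t,\rho^*)\le\psi(t)W_2(\rho_0,\rho^*)$ with integrable $\psi$ therefore implies $d_k(\rho_0,\rho^*)\le\|\psi\|_{L^1}W_2(\rho_0,\rho^*)$. By Theorems \ref{thm:line} and \ref{thm:high}, no such estimate holds uniformly on $\cB_k$, however small the initial loss is required to be. Theorem \ref{thm:bridge} removes this obstruction on the line, but it does not show that the flow in the larger model finds a short curve.

Some questions are not settled here. We have not determined the smallest $K$ for which $\Delta(k,K)$ is finite, nor the limit of $\Delta(k,K)$ as $K\to\infty$, which lies between two absolute constants larger than one. The exponent in Theorem \ref{thm:holder} is not optimized. Finally, the proof of Theorem \ref{thm:bridge} uses the order of the line and the pointwise bound \eqref{eq:point}, and we make no claim about its analogue in higher dimensions.

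\end{document}
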